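# Partial Optimal Transport on Metric Graphs for All Transported Masses: $O(N\log N)$ without Long Combs, below $N^{3/2}$ on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The profile of a partial transport problem lists the optimal cost at every transported mass. For $N$ atoms of equal mass and the geodesic cost, it can be computed in $O(N\log N)$ time on the line and on the circle. We ask which one-dimensional spaces share this property, and find a single obstruction, the *comb*. On every fixed metric graph, and on every class of graphs that excludes some comb, the whole profile can be computed in sorting time. This holds although no single cut need be optimal for all masses. Every other hereditary class contains all combs. There, an almost-linear algorithm would multiply matrices in almost-quadratic time and solve Max-3-SAT on $\nu$ variables in time $2^{(0.8+o(1))\nu}$, even though any one mass can be solved in near-linear time. Conversely, matrix multiplication speeds up the profile. On every tree with polynomially bounded integer lengths we compute it in $\tilde O(N^{3/2})$ time by elementary means, and in $O(N^{1.449})$ time with fast matrix multiplication. The best previous bound we know for trees is quadratic.

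## 1 Introduction

Partial optimal transport moves a prescribed amount of mass between two measures and discards the rest (Caffarelli & McCann, 2010; Figalli, 2010). The right amount depends on how contaminated the data are, so one would like the entire *profile* $k\mapsto C_k$, where $C_k$ is the least cost of matching $k$ pairs (Phatak et al., 2023). Chapel & Tavenard (2025) showed that on the line the $W_1$ profile costs no more than sorting. Kolouri (2026) obtained the same bound on the circle, and constructed one cut of the circle that is optimal for all $k$.

The line and the circle are the metric graphs without branch points. Many spaces on which transport is computed do branch: road networks, phylogenies (Evans & Matsen, 2012), and the trees used for slicing (Le et al., 2019). On a tree, balanced transport has a closed form, and partial transport at a fixed penalty takes near-linear time (Sato et al., 2020). One might therefore expect the profile to be easy on trees, with cycles causing the difficulty. We show that the relevant quantity is instead the number of branch points along one arc.

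**Contributions.** We prove a dichotomy for all hereditary classes of metric graphs (Theorem 1). Its positive half is an exact algorithm that runs in $O(N\log N)$ time and $O(N)$ memory on every fixed graph, with polynomial dependence on the number of branch points along an arc (Section 4). Its negative half reduces matrix multiplication and Max-3-SAT to the profile on a comb (Section 5). Finally, we go below the exponent $3/2$ on trees (Section 6). The last two results tie that exponent to Strassen-type algorithms in both directions: beating it gives subcubic matrix multiplication, and any subcubic bilinear algorithm beats it.

## 2 Background

### 2.1 Partial optimal transport on a metric graph

A *metric graph* $\Gamma$ is a finite connected multigraph, with loops allowed, whose $E$ edges are intervals of positive length. It carries the shortest-path distance $d$. We are given source atoms $x_1,\dots,x_n$ and target atoms $y_1,\dots,y_m$, each specified by an edge and a position on it. Put $N=n+m$ and $K=\min(n,m)$.

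**Assumption 1 (Standing assumptions).** Every atom has mass one, and the ground cost is $d$. Atoms may coincide with each other or with vertices.

The profile is
$$C_k=\min_{|M|=k}\ \sum_{(x,y)\in M}d(x,y),\qquad k=0,\dots,K,$$
where $M$ ranges over source–target matchings. Costs at fractional masses follow by linear interpolation. A set of atoms is *balanced* if it has equally many sources and targets. The atoms used by a matching are *active*. Our algorithms also return nested optimal active sets $A_0\subset\dots\subset A_K$, encoded by the order of activation. We write $[\,\cdot\,]$ for an indicator, and $\tilde O$ hides polylogarithmic factors.

### 2.2 Computing partial transport

Successive shortest paths give the profile for arbitrary costs in cubic time (Ahuja et al., 1993; Phatak et al., 2023). On a graph with $O(N)$ edges they take $\tilde O(N^2)$ time. We know of no better published bound for trees or for a general fixed graph. Sato et al. (2020) solve one penalised problem on a tree in $O(N\log^2N)$ time, and we use their dynamic program as a subroutine.

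On the line, Angrick et al. (2026) extend the near-linear profile to the costs $|x-y|^p$ with integer $p$. They also reduce min-plus convolution to the case $p=\infty$, and relate a two-interval query problem to matrix multiplication. Our reductions concern the $W_1$ profile itself.

**Why a graph is not a circle.** The simultaneous cut of Kolouri (2026) can fail once a cycle has two branch points. Join $u$ and $v$ by two edges of length $3$. On each, put a target at distance $1$ from $u$ and a source at distance $2$ from $u$. Attach a leg at $u$ with sources at distances $2$ and $3$, and a leg at $v$ with targets at those distances. The unique optimal flow for $k=2$ uses the middle thirds of both edges. The unique optimal flow for $k=4$ uses all four outer thirds. Hence cutting the cycle in any gap increases $C_2$ or $C_4$.

## 3 Structure of partial transport on graphs

### 3.1 The comb number: one obstruction for all hereditary classes

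A *branch point* is a vertex of degree at least three. An *arc* is a subset homeomorphic to $[0,1]$. A *comb* is a segment, its *spine*, with further segments, its *teeth*, attached at distinct interior points.

**Definition 1 (Comb number).** $h(\Gamma)$ is the largest number of branch points on an arc of $\Gamma$.

The line and the circle have $h=0$. A star with any number of legs has $h=1$. A rooted tree of depth $r$ has $h\le 2r$.

Call a class of metric graphs *hereditary* if it contains every metric graph homeomorphic to a subspace of one of its members. Examples are all trees, all planar graphs, and all graphs with at most a given number of branch points.

**Theorem 1 (Dichotomy; proved in Appendix C).** Let $\mathcal G$ be a hereditary class.

1. If $h$ is bounded on $\mathcal G$, then the profile on $\mathcal G$ can be computed in $O((N+E)\log(N+E))$ time and $O(N+E)$ memory.
2. Otherwise $\mathcal G$ contains every comb. In this case an $O((N+E)^c)$ profile algorithm for $\mathcal G$, with $c\ge1$, multiplies $s\times s$ matrices of $O(\log s)$-bit integers in time $\tilde O(s^{2c})$. It also solves Max-3-SAT on $\nu$ variables in time $2^{4c\nu/5}\,\nu^{O(1)}$.

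### 3.2 Clean paths and cells: $O(1)$ marginals without a cut

Represent the current solution by a flow. The *marginal* $\mathfrak m(P)$ of a directed simple path $P$ is the change in cost when one more unit is pushed along it. An *augmenting path* is a simple path from an inactive source to an inactive target. It is *clean* if no inactive atom lies in its interior.

**Lemma 1 (Clean augmentation; proved in Appendix A).** For every optimal flow of cardinality $k<K$, some clean augmenting path has marginal $C_{k+1}-C_k$, and no augmenting path has a smaller one.

This is the graph form of the neighbour properties of Chapel & Tavenard (2025) and Kolouri (2026).

The *skeleton* $G$ of $\Gamma$ is obtained by suppressing vertices of degree two, keeping one if $\Gamma$ is a circle. The inactive atoms divide the edges of $G$ into *cells*. An edge with no inactive atom is a single cell, and is called *full*. A clean path is a concatenation of cells.

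**Lemma 2 (Constant-time cell marginal; proved in Appendix A).** Suppose all augmentations so far were clean. After sorting and $O(N+E)$ preprocessing, the marginal of any cell in either direction is available in $O(1)$ time.

## 4 The skeleton algorithm: $O(N\log N)$ on every fixed graph

Define a digraph $\mathcal D$ on the vertices of $G$ and two extra nodes $\mathsf s,\mathsf t$. Its directed edges, called *links*, are cells weighted by their marginals:

- a cell from an inactive source to an inactive target is a link $\mathsf s\to\mathsf t$;
- a cell from an inactive source to a vertex $v$ is a link $\mathsf s\to v$;
- a cell from a vertex $v$ to an inactive target is a link $v\to\mathsf t$;
- a full edge that is not a loop gives one link in each direction.

The simple $\mathsf s$–$\mathsf t$ paths of $\mathcal D$ are exactly the clean augmenting paths. A depth-first search tree of $G$ has depth at most $h+1$, so a shortest such path can be maintained by small distance tables on that tree. This is the usual elimination scheme for graphs of bounded tree-depth (see Iwata et al., 2018).

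**Algorithm 1 (All partial $W_1$ costs on a metric graph).**

1. Sort the atoms along each edge. Build the tables of Lemma 2, the digraph $\mathcal D$ and its distance tables. Set $C_0=0$.
2. For $k=0,\dots,K-1$:
   - read off a shortest $\mathsf s$–$\mathsf t$ path $P$ and set $C_{k+1}=C_k+\mathfrak m(P)$;
   - push one unit along $P$, activate its endpoints, and merge the cells that meet at them;
   - update the affected links and distance tables.

**Theorem 2 (Correctness and complexity; proved in Appendix B).** Let $\kappa=h(\Gamma)+1$. Algorithm 1 returns the profile and nested optimal active sets in
$$O\big((E\kappa^2+N\kappa^4)\log(N+E)\big)\text{ time and }O(N+E\kappa^2)\text{ memory}.$$
On trees the time is $O((E+N\kappa)\log(N+E))$. Lengths may be arbitrary reals, since they are only added, subtracted and compared.

In particular, the profile takes near-linear time on trees of polylogarithmic depth, such as quadtrees over points of polynomial spread.

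## 5 Combs: the profile multiplies matrices

The length of a tooth acts as a fee for using the atom at its tip. Such fees can force any order of activation.

Consider an array $f_1,\dots,f_M$, initially zero, with nonnegative integer weights $a_i$. An *update* adds $+1$ or $-1$ to an interval of the array. Let $W_t$ be the value of $\sum_i a_i|f_i|$ after $t$ updates.

**Lemma 3 (Simulation; proved in Appendix C).** Given $T$ updates, one can build in $O(M+T)$ time a comb with $2T$ teeth and $2T$ atoms such that $W_t$ is recovered from $C_t$ in constant time, for every $t$. All lengths are integers bounded by a polynomial in $T$ and $\sum_i a_i$.

**Theorem 3 (Hardness on combs; proved in Appendix C).** Suppose the profile can be computed in $O(N^c)$ time, $c\ge1$, on combs with $N$ teeth and polynomially bounded integer lengths. Then:

1. An $s\times s$ zero–one matrix with $Z$ ones can be multiplied by an $s\times r$ matrix of polynomially bounded nonnegative integers in time $O((Z+sr)^c)$.
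2. A clique with one vertex in each part of a 4-partite 3-uniform hypergraph, with parts of sizes $q^2,q,q,q$, can be detected in time $O(q^{4c})$.
3. Max-3-SAT on $\nu$ variables can be solved in time $2^{4c\nu/5}\,\nu^{O(1)}$.

Thus any $c<3/2$ gives subcubic matrix multiplication, and $c\to1$ gives almost-quadratic matrix multiplication. Items 2 and 3 give a second barrier, which is not known to fall even if matrices can be multiplied in quadratic time.

We state these results as reductions because the hyperclique and Max-3-SAT hypotheses have recently been refuted (Chan et al., 2026; Fischer, 2026). The best bound we know for Max-3-SAT is $O(2^{0.9601\nu})$ (arXiv:2612.27091). An $O(N^{6/5})$ profile algorithm on combs would already improve it.

## 6 All trees: below $N^{3/2}$

Let $\omega$ be the exponent of matrix multiplication in characteristic zero.

**Theorem 4 (Trees; proved in Appendices D and E).** Let $\Gamma$ be a tree with integer edge lengths, integer atom positions and total length $N^{O(1)}$. After $O(E)$ preprocessing, the profile and nested optimal active sets can be computed deterministically

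1. in $\tilde O(N^{3/2})$ time without matrix multiplication, and
2. in $O\big(N^{\frac{5\omega-3}{3\omega-1}+\varepsilon}\big)$ time for every $\varepsilon>0$.

The exponent in item 2 is below $1.449$ since $\omega<2.372$ (Alman et al., 2025). The recently announced bound $\omega\le9/4$ (OpenAI, 2026) lowers it to at most $33/23<1.435$.

The greedy method is sequential, whereas matrix multiplication needs its queries in advance. We therefore first find $A_k$ at regularly spaced checkpoints, by repeated bisection. Between two checkpoints $w$ steps apart, the tree contracts to $O(w)$ paths with convex costs. Their full description has up to order $w^2$ slopes, but we show that $\tilde O(w^{3/2})$ adaptively chosen slopes locate the midpoint exactly. Once the checkpoints are dense enough, all remaining queries are known in advance, and we answer them together by multiplying matrices of polynomials.

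## 7 Discussion

The sorting-time bounds on the line and the circle are the case $h=0$ of a general result, which needs no cut and permits any number of cycles. Once long combs are allowed, the profile can encode matrix products, even on trees, where each single mass is easy.

Three limitations remain. The negative half of the dichotomy is a reduction and not an unconditional lower bound, and the exact exponent on trees is open. All results assume equal masses and the $W_1$ cost. Theorem 4 also needs bounded integer lengths, and its second bound is of theoretical interest only. We report no experiments.

## Appendix overview

Appendices A and B prove Theorem 2. Appendix C proves Theorem 3 and deduces Theorem 1. Appendix D develops the optimisation behind Theorem 4, and Appendix E gives its data structures and running time.

## A Flows, clean paths and cell marginals

Assign each atom to one skeleton edge containing it. Orient each edge and sort its atoms, breaking ties arbitrarily. Make every atom a separate node of degree two. This divides the edges into *gaps* $g$ of length $\ell_g\ge0$ and preserves distances. Paths and walks refer to this subdivided graph.

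A flow for a balanced set $A$ is an integer function $f$ on the gaps with net outflow $+1$ at the sources of $A$, $-1$ at its targets and $0$ elsewhere. Its cost is $\sum_g\ell_g|f_g|$. By path decomposition, $C_k$ is the least cost of such a flow with $|A|=2k$.

Crossing $g$ forwards or backwards has marginal $\ell_g(|f_g\pm1|-|f_g|)$. This equals $-\ell_g$ when the step opposes a nonzero flow, and $+\ell_g$ otherwise. The marginal of a walk is defined as the sum over its steps.

We use the successive shortest path theorem (Ahuja et al., 1993, Chapters 9 and 14) in the following form. If $(A,f)$ is optimal for $k<K$, then no closed walk has negative marginal, and pushing one unit along an augmenting path of least marginal gives an optimum for $k+1$. Moreover, the increments $C_{k+1}-C_k$ are nondecreasing.

**Proof of Lemma 1.** We first show that every walk starting at an inactive source $x$ has nonnegative marginal. Suppose one does not, and truncate it after its last negative step. It remains negative, and it ends by crossing a gap $g$ of positive length against the flow.

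Decompose $f$ into source–target paths and cycles, all following the direction of $f$. By optimality the cycles have length zero. So $g$ lies on a path starting at an active source $x'$. Extend the walk backwards along that path to $x'$. Every added step has nonpositive marginal.

Deleting closed subwalks now leaves a simple path from $x$ to $x'$ with negative marginal. Pushing along it gives a cheaper flow for $(A\setminus\{x'\})\cup\{x\}$, a contradiction. By symmetry, every walk ending at an inactive target has nonnegative marginal.

Among augmenting paths of least marginal, take one with the fewest gaps. If its interior contained an inactive source, we could drop the part before that source. If its interior contained an inactive target, we could drop the part after it. Neither change increases the marginal, so the path is clean. ∎

**Proof of Lemma 2.** Fix an edge with $r$ atoms and gaps $0,\dots,r$. Let $R_i$ be the number of sources minus the number of targets among its first $i$ atoms.

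Consider a cell consisting of gaps $a,\dots,b$. Its interior atoms are active, so conservation gives $f_i=R_i-c$ on the cell, for an integer *level* $c$. Its forward and backward marginals are
$$\sum_{i=a}^b\ell_i\big(1-2[R_i<c]\big)\qquad\text{and}\qquad\sum_{i=a}^b\ell_i\big(2[R_i<c+1]-1\big).$$
Put $F(i,c)=\sum_{j<i}\ell_j[R_j<c]$. Given prefix sums of the lengths, it suffices to evaluate $F(a,\cdot)$ and $F(b+1,\cdot)$ at $c$ and $c+1$.

A gap incident to an inactive atom has never been used, because a clean path using it would have activated that atom. Hence $a>0$ implies $c=R_a$, and $b<r$ implies $c=R_b$. Also $F(0,\cdot)=0$, and $F(b+1,\cdot)$ differs from $F(b,\cdot)$ by one term. So we need only the values $F(i,R_i)$ and $F(i,R_i+1)$ for each $i$, and the function $F(r+1,\cdot)$.

Sweep along the edge, keeping the total length seen at each value of $R$. Since $R_i$ changes by one at each step, the first two values are updated in $O(1)$ time. Prefix sums of the final histogram give $F(r+1,\cdot)$, which is constant on either side of the range of $R$.

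The level of a cell that is not full is read from $R$. For a full edge we store the level, which changes by one with each push. When an edge becomes full, its level is the new level of a cell on it that was just pushed. ∎

## B Correctness and complexity of Algorithm 1

**Proof of Theorem 2.** Correctness follows from Lemma 1 by induction. It remains to maintain a shortest path in $\mathcal D$.

Give each link the weight $(\text{marginal},1)$, and compare weights lexicographically. A cycle of $\mathcal D$ avoids $\mathsf s$ and $\mathsf t$, so it is a closed walk in the subdivided graph and has positive weight. Therefore shortest walks are simple.

The interior vertices of a simple path of $G$ are branch points, so such a path has at most $h+2$ vertices. Take a depth-first search tree of $G$, and regard $\mathsf s$ and $\mathsf t$ as ancestors of its root. Each vertex $v$ has a set $U(v)$ of $O(\kappa)$ proper ancestors. Keep the links $\mathsf s\to\mathsf t$ in one heap. Every other link joins a vertex to one of its ancestors, and we assign it to its lower end.

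For distinct $a,b\in U(v)$, let $X_v(a,b)$ be the least weight of a walk from $a$ to $b$ whose interior is nonempty and lies in the subtree of $v$. For distinct $a,b\in U(v)\cup\{v\}$, let $Y_v(a,b)$ be the minimum of

- the values $X_{v'}(a,b)$ over the children $v'$ of $v$, and
- the weights of the links $a\to b$ assigned to $v$.

Each such minimum is kept in a heap, and empty minima are infinite. A shortest walk visits $v$ at most once, and no link joins the subtrees of two different children. Hence
$$X_v(a,b)=\min\{Y_v(a,b),\ Y_v(a,v)+Y_v(v,b)\}.$$
The required path is given either by $X_{\rm root}(\mathsf s,\mathsf t)$ or by the best direct link. Following the minimisers recovers it in $O(\kappa^2)$ time.

The heaps hold $O(N+E\kappa^2)$ items, which gives the memory bound and the initialisation time. One augmentation affects the cells on its path and at most two neighbouring cells, so it changes $O(\kappa)$ links. A changed link affects the tables of $O(\kappa)$ vertices, each with $O(\kappa^2)$ entries. Recomputing these from the bottom up takes $O(\kappa^4)$ heap operations per augmentation.

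If $G$ is a tree, $X_v(a,b)$ is infinite unless $a,b\in\{\mathsf s,\mathsf t,\operatorname{parent}(v)\}$. Each table then has constant size. The changed links belong to the edges of a single path of $G$, whose vertices have $O(\kappa)$ ancestors in total. So $O(\kappa)$ heap operations suffice. ∎

## C Reductions to combs and the dichotomy

**Proof of Lemma 3.** Let $\Lambda=4T^2+1$ and $p_i=\Lambda(a_1+\dots+a_i)$, with $p_0=0$. If update $t$ adds $+1$ on $[i,j]$, set $(u_t,v_t)=(p_{i-1},p_j)$. If it adds $-1$, exchange $u_t$ and $v_t$.

Transport $u_1,\dots,u_t$ to $v_1,\dots,v_t$ on the line. The flow across any nonempty interval $(p_{i-1},p_i)$ is the value of $f_i$ after $t$ updates. So the optimal cost is $\Lambda W_t$.

Take the spine $[0,p_M+2T+1]$, and let $H=1+T(p_M+2T+1)$. Attach teeth of length $tH$ at $u_t+2t-1$ and at $v_t+2t$. Put $x_t$ and $y_t$, respectively, at their tips. The attachment points are interior, and they are distinct modulo $\Lambda$.

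The cost of a matching is $H$ times the sum of the indices of its atoms, plus a spine cost smaller than $H$. An optimal $t$-matching therefore uses exactly $x_1,\dots,x_t$ and $y_1,\dots,y_t$. The offsets change each spine distance by less than $2T$. Consequently
$$\big|C_t-Ht(t+1)-\Lambda W_t\big|\le2T^2<\Lambda/2,$$
and rounding recovers $W_t$. ∎

For an integer $z$ we have $|z+1|+|z-1|-2|z|=2[z=0]$. Thus four updates of the whole array reveal $\sum_i a_i[f_i=0]$ and then restore $f$. Call this a *probe*. Any initial array can be created by $|f_1|+\sum_i|f_{i+1}-f_i|$ updates.

Encoding matrix products by range operations is a familiar device (see Duraj et al., 2020). The lexicographic encoding of a hypergraph below is in the spirit of Künnemann (2022).

**Proof of Theorem 3.** All update sequences below are fixed in advance, so Lemma 3 applies.

*Item 1.* Let the matrices be $P$ and $Q$. Index the array lexicographically by pairs $(j,v)$ with $1\le j\le s$ and $1\le v\le r$. Give $(j,v)$ the weight $Q_{jv}$ and the initial value $2v+1$. This takes $O(sr)$ updates.

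For each row $i$, subtract $1$ from every block $(j,\ast)$ with $P_{ij}=1$. Then, $r$ times, subtract $2$ from the whole array and probe. Finally undo these changes.

At the $v'$-th probe, entry $(j,v)$ equals $2(v-v')+1-P_{ij}$. It vanishes exactly when $v=v'$ and $P_{ij}=1$. So the probe returns $(PQ)_{iv'}$. The total number of updates is $O(Z+sr)$.

*Item 2.* Let $u$ range over the large part, and let $x,y,z\in\{0,\dots,q-1\}$ range over the others. Write $e(\cdot,\cdot,\cdot)$ for the hyperedge indicator. Index the array lexicographically by $(u,y,x)$, with weight $e(u,y,x)$ and initial value $3(qy+x)$. The variation is $O(q^2)$ for each $u$, so initialisation takes $O(q^4)$ updates.

Run the following nested loops, undoing each change at the end of the iteration that made it.

- For each $z$, add $1$ on every block $(u,y,\ast)$ with $e(u,y,z)=0$.
  - For each $x'$, add $1$ on every block $(u,\ast,\ast)$ with $e(u,x',z)=0$. Then lower the whole array one unit at a time. For each $y'$, probe when the total lowering is $3(qy'+x')$.

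At that probe, entry $(u,y,x)$ equals
$$3\big(q(y-y')+x-x'\big)+\big(1-e(u,y,z)\big)+\big(1-e(u,x',z)\big).$$
It vanishes exactly when $(y,x)=(y',x')$ and both indicators are one. So the probe returns
$$\sum_u e(u,y',x')\,e(u,y',z)\,e(u,x',z).$$
A clique exists if and only if this sum is positive for some triple with $e(x',y',z)=1$. The outer loop makes $q\cdot O(q^3)$ updates and the inner loop makes $q^2\cdot O(q^2)$. Hence $N=O(q^4)$.

*Item 3.* We use the standard split-and-list reduction (Lincoln et al., 2018). Pad $\nu$ to a multiple of five. Split the variables into four groups of sizes $2\nu/5,\nu/5,\nu/5,\nu/5$. Their assignments form the four parts, with $q=2^{\nu/5}$.

Assign each clause to a triple of groups containing its variables. Guess how many clauses of each of the four triples are satisfied, which leaves $\nu^{O(1)}$ cases. In each case, three partial assignments form a hyperedge if they satisfy the guessed number of clauses of their triple. A clique is then an assignment realising the guess, and item 2 applies. ∎

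**Proof of Theorem 1.** The first case follows from Theorem 2.

For the second, take an arc through $h$ branch points, and extend it slightly so that all of them are interior. At each of them the arc uses two of at least three directions. Sufficiently short segments in unused directions form, with the arc, a comb with $h$ teeth.

Combs with equally many teeth are homeomorphic, and each contains all smaller ones. So a hereditary class with unbounded $h$ contains every comb. Now apply Theorem 3. For integer matrices, split both factors by sign and the left factor into bits. ∎

## D Trees: windows and slope sampling

### D.1 Making the optima unique

Keep the subtree spanned by the atoms, and suppress vertices of degree two that carry no atom. This leaves $O(N)$ edges. Root the tree at any vertex. Multiply all lengths by $\Lambda=(N+1)^3$. Then move each atom to the tip of its own new pendant edge, of length $i$ for $x_i$ and $(n+1)j$ for $y_j$. The childless nodes, which we call leaves, are now exactly the atoms.

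The pendant lengths sum to less than $\Lambda$. Hence optimal sets of the new instance are optimal for the original one, and the original costs are $\lfloor C_k/\Lambda\rfloor$. We work with the new instance from here on.

Let $f_e(A)$ be the number of sources minus the number of targets of $A$ below the edge $e$. The transport cost of a balanced set $A$ is $\sum_e\ell_e|f_e(A)|$. For $\lambda\in\mathbb Z+\frac12$ put
$$\Phi_\lambda(A)=\sum_e\ell_e|f_e(A)|-\lambda\cdot\#\{\text{sources in }A\}.$$
Let $A_0\subset\dots\subset A_K$ be optimal sets given by successive shortest paths, and let $\Delta_k=C_k-C_{k-1}$.

We use the following *exchange* twice. Let $A\ne B$ be balanced. View $\delta=f(B)-f(A)$ as a flow, directed upwards where it is positive. It is conserved at every node other than a leaf, including the root. Following it gives a directed path from leaf to leaf. Let $\chi$ be the unit flow on any such path. Both ends lie in the symmetric difference of $A$ and $B$. Toggling them in both sets gives balanced sets $A'$ and $B'$, with flows $f(A)+\chi$ and $f(B)-\chi$. The combined number of sources is unchanged.

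**Lemma 4 (Uniqueness).** The integers $\Delta_k$ are positive and strictly increasing. For each $\lambda\in\mathbb Z+\frac12$, the only balanced minimiser of $\Phi_\lambda$ is $A_k$, where $k=\#\{j:\Delta_j<\lambda\}$.

*Proof.* The increments are nonnegative and nondecreasing. If step $k$ activates $x_i$ and $y_j$, then $\Delta_k\equiv i+(n+1)j\pmod\Lambda$. These residues are nonzero and distinct, which proves the first claim. It follows that the stated set $A=A_k$ is a minimiser.

Suppose $B\neq A$ is another, and apply the exchange. Convexity of the absolute value gives
$$\Phi_\lambda(A')+\Phi_\lambda(B')\le\Phi_\lambda(A)+\Phi_\lambda(B),$$
so $A'$ is a minimiser too. If the toggled atoms have opposite types, the number of sources changes by one, and $\Phi_\lambda(A')-\Phi_\lambda(A)$ is not an integer. If they have the same type, this difference is congruent modulo $\Lambda$ to the difference of two distinct pendant lengths. In both cases it is nonzero, a contradiction. ∎

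### D.2 Windows

Let $w$ be a power of two. A *window of width $w$* is an interval $[k,k']$ with $w\mid k$ and $k'=\min(k+w,K)$. Suppose $A_k$ and $A_{k'}$ are known. The at most $2w$ atoms of $A_{k'}\setminus A_k$ are *free*.

Take the union of the paths from the free atoms to the root. Cut it at the root and wherever it branches. This gives at most $4w$ vertical paths, called *segments*, which we regard as the edges of a contracted tree. That tree can be built in $\tilde O(w)$ time with lowest-common-ancestor queries.

For a balanced set $B$ of free atoms, let $t_S$ be its signed count below the segment $S$, so that $|t_S|\le w$. Then
$$\Phi_\lambda(A_k\cup B)=\text{const}+\sum_Sg_S(t_S)-\lambda\cdot\#\{\text{sources in }B\},\tag{1}$$
where $g_S(t)=\sum_{e\in S}\ell_e|f_e(A_k)+t|$. The slopes of $g_S$ are nondecreasing in $t\in\mathbb Z$, and equal
$$\gamma_S(t)=g_S(t+1)-g_S(t)=\sum_{e\in S}\ell_e-2\sum_{e\in S}\ell_e\,[f_e(A_k)<-t].\tag{2}$$

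The next lemma is the dynamic program of Sato et al. (2020), with convex edge costs.

**Lemma 5 (Explicit slopes).** Replace the $\gamma_S$ by explicitly given nondecreasing step functions with $Z$ steps in total. Then (1) can be minimised over balanced $B$ in time $\tilde O(Z+w)$.

*Proof.* Start with all free targets selected and no free source. Each atom offers one *move*, which raises the counts above it by one: selecting a source at price $-\lambda$, or dropping a target at price $0$.

For each subtree we keep a list of its moves, with nondecreasing prices. The invariant is that the first $j$ moves are an optimal choice of $j$ moves, and that the $j$-th price is the increment of the optimal cost.

At a node we merge the children's lists, preserving the order of each. This keeps the invariant by convexity. Passing up through a segment $S$ with $r$ free targets below it adds the slope at $-r+j-1$ to the $j$-th price, which keeps the list sorted. At the root we take as many moves as there are free targets.

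Store the lists in balanced search trees with lazy range addition, and insert smaller lists into larger ones. There are $O(Z+w)$ range additions and $O(w\log w)$ insertions. ∎

### D.3 Few slopes determine the optimum

The following is a proximity-scaling argument in the sense of Hochbaum & Shanthikumar (1990). What matters here is that the proximity factor is $O(\sqrt w)$, although there are order $w$ variables.

**Lemma 6 (Slope sampling).** Suppose (1) has a unique balanced minimiser. It can be found with $O(\sqrt w\log 2w)$ adaptive evaluations of each $\gamma_S$, and $\tilde O(w^{3/2})$ further time.

*Proof.* Let $t^*$ be the counts of the minimiser. Call a segment *big* if more than $\sqrt w$ free atoms lie below it, and *small* otherwise. For each small segment, evaluate all slopes with $|t|\le\sqrt w$. This determines its cost at every feasible count, up to a constant. Put $r=2\sqrt w+1$.

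We run rounds with $\eta=w,w/2,\dots,1$. A round starts with estimates $t^\circ$ satisfying $|t^\circ_S-t_S^*|\le2r\eta$. In the first round we take $t^\circ=0$.

For each big $S$, evaluate $\gamma_S$ at the $O(r)$ multiples of $\eta$ within distance $(2r+1)\eta$ of $t_S^\circ$. Let $\tilde\gamma_S(t)$ be the value at the largest sample not exceeding $t$, or at the smallest sample if there is none. There is a sample in $[t_S^*-\eta,\,t_S^*-1]$ and one in $[t_S^*,\,t_S^*+\eta-1]$. Therefore
$$\tilde\gamma_S(t)\le\gamma_S(t_S^*-1)\quad\text{for }t\le t_S^*-1,\qquad
\tilde\gamma_S(t)\ge\gamma_S(t_S^*)\quad\text{for }t\ge t_S^*+\eta-1.\tag{3}$$
On small segments let $\tilde\gamma_S$ be the exact slopes, extended constantly outside the evaluated range. Use Lemma 5 to minimise the resulting objective $\tilde\Phi$, and let $\tilde t$ be the counts of a minimiser. We claim that
$$|\tilde t_S-t_S^*|\le r(\eta-1)\quad\text{for every }S.\tag{4}$$
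This supplies the estimates for the next round, and gives $\tilde t=t^*$ when $\eta=1$.

*Finding a path.* Let $\delta=\tilde t-t^*$, and direct each segment with $\delta_S\neq0$ along this flow. Call a segment *narrow* if it is big and $|\delta_S|\le\eta-1$. Suppose $S_0$ violates (4). Then $S_0$ is directed and not narrow.

Let $W$ be the set of nodes reachable from the head of $S_0$ along directed segments that are not narrow. It is connected, and it excludes the tail of $S_0$. If $W$ contains no leaf, conservation forces at least $|\delta_{S_0}|$ units to leave $W$, all through narrow segments.

At most one of these segments leaves $W$ upwards. Those leaving downwards lie above disjoint sets of more than $\sqrt w$ free atoms, so there are fewer than $2\sqrt w$ of them. Together they carry at most $r(\eta-1)<|\delta_{S_0}|$. Thus $W$ contains a leaf.

The same argument applies backwards from the tail of $S_0$. We obtain a directed leaf-to-leaf path with no narrow segment. Let $\chi$ be its unit flow.

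*Exchanging along it.* By the exchange, $t^*+\chi$ and $\tilde t-\chi$ are feasible. On the path we have
$$\tilde\gamma_S(\tilde t_S-1)\ge\gamma_S(t_S^*)\ \text{ if }\delta_S>0,\qquad
\tilde\gamma_S(\tilde t_S)\le\gamma_S(t_S^*-1)\ \text{ if }\delta_S<0.$$
For big segments this follows from (3), since $|\delta_S|\ge\eta$. For small segments it follows from monotonicity. The terms in $\lambda$ are linear. Summing along the path, and regarding the objectives as functions of the counts, gives
$$0\ \ge\ \tilde\Phi(\tilde t)-\tilde\Phi(\tilde t-\chi)\ \ge\ \Phi_\lambda(t^*+\chi)-\Phi_\lambda(t^*)\ >\ 0.$$
The last inequality is uniqueness. This contradiction proves (4). ∎

## E Trees: slope queries and running time

### E.1 An array with unit steps

Order the edges by a heavy-path decomposition, so that every vertical path is a union of $O(\log N)$ intervals (Sleator & Tarjan, 1983). Store the flows $f_e$ in this order, with weights $\ell_e$. Activating an atom amounts to $O(\log N)$ updates, each adding $\pm1$ to a suffix.

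For each update of each atom, insert a position of weight zero just before its suffix, and let the update start there. The array has length $\tilde O(N)$, and no two updates share a starting position. Hence at all times
$$|f_{i+1}-f_i|\le1.\tag{5}$$

A *pass at width $w$* visits the $O(N/w)$ windows from left to right. After each window it activates that window's free atoms, in any order. So the array represents $f(A_k)$ while the window $[k,k']$ is processed, and a pass makes $\tilde O(N)$ updates.

The segments of a window form $\tilde O(w)$ disjoint intervals $I$. By (2), evaluating a slope takes $O(\log N)$ *rank queries* of the form $\sum_{i\in I}\ell_i[f_i<\theta]$.

**Lemma 7 (Rank queries).** A pass at width $w\le N$, with $\tilde O(\sqrt w)$ adaptive rank queries per interval, takes time $\tilde O(N^{3/2}w^{-1/4}+N\sqrt w)$.

*Proof.* A Fenwick tree returns any $f_i$ in logarithmic time. Divide the array into blocks of length $\beta$. For each block, store a cumulative weighted histogram of its values, relative to its first entry. By (5), this can be built in $\tilde O(\beta)$ time.

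An update changes relative values only in the block where it starts, and we rebuild that block. For each interval of the current window we also build histograms of its two end fragments. Over the pass, all this costs $\tilde O(N\beta)$.

A query on $I$ then takes $\tilde O(1+|I|/\beta)$ time. The intervals of a window are disjoint, so all queries together cost
$$\tilde O\Big(\frac Nw\cdot\sqrt w\cdot\Big(w+\frac N\beta\Big)\Big).$$
Take $\beta=\lceil N^{1/2}w^{-1/4}\rceil$. ∎

**Proposition 1 (Checkpoints).** For a power of two $L\le N$, the free atoms of all windows of width $L$ can be found in time $\tilde O(N^{3/2}L^{-1/4}+N^{4/3})$.

*Proof.* With each known $A_k$ we keep a value $\lambda_k\in\mathbb Z+\frac12$ for which it minimises $\Phi_{\lambda_k}$. Take $\lambda_0=1/2$, and take $\lambda_K$ just above $N$ times the total length. The procedure of Lemma 5, with empty base set and all atoms free, finds $A_K$ in $\tilde O(N)$ time.

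Now halve the width repeatedly. Consider a window $[k,k']$ and a value $\lambda\in\mathbb Z+\frac12$ between $\lambda_k$ and $\lambda_{k'}$. By Lemma 4, the global minimiser lies between $A_k$ and $A_{k'}$, so it gives the unique minimiser of (1). Every intermediate cardinality occurs for some such $\lambda$. A binary search over $O(\log N)$ values therefore finds $A_{k+w/2}$ whenever $k+w/2<k'$.

For $w>N^{2/3}$, compute $f(A_k)$ and all slopes explicitly. They have $O(N)$ steps in total, so Lemma 5 takes $\tilde O(N)$ time per window, and $\tilde O(N^{4/3})$ per width.

For $L<w\le N^{2/3}$, use Lemmas 6 and 7. This takes $\tilde O(N^{3/2}w^{-1/4}+N\sqrt w)$ time per width. There are $O(\log N)$ widths. ∎

### E.2 Finishing the windows

Suppose that in each window of width $L$ we have the *slope tables* $\gamma_S(t)$ for $|t|\le L$. With current counts $t_S$, crossing $S$ upwards has marginal $\gamma_S(t_S)$, and crossing it downwards has marginal $-\gamma_S(t_S-1)$.

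One bottom-up sweep finds the cheapest path from an inactive free source to an inactive free target. At each node it combines the best upward and downward paths from two distinct children. The sweep takes $O(L)$ time. The next optimal pair is free, so by Lemma 4 the sweep finds exactly that pair and its increment. All windows are thus finished in $O(NL)$ time.

**Proof of Theorem 4, item 1.** Take $L=\Theta(\sqrt N)$. Build the slope tables directly, in $\tilde O(N+L^2)$ time per window. Together with Proposition 1 and the sweeps, this gives $\tilde O(N^{3/2})$. ∎

### E.3 All slope tables at once

Fix $\tau\in(\omega,3]$. There is a recursive bilinear algorithm over $\mathbb Q$ that multiplies $b\times b$ matrices in $O(b^\tau)$ operations (Bürgisser et al., 1997, Chapter 15). We apply it, with $b\le N$, to matrices of polynomials of degree $O(V)$ with $O(\log N)$-bit integer coefficients. After its fixed denominators are cleared, intermediate coefficients still have $O(\log N)$ bits. With fast polynomial multiplication, one matrix product costs $\tilde O(Vb^\tau)$.

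Choose powers of two
$$D=\Theta\big(N^{1/(3\tau-1)}\big),\qquad V=\Theta(D^{\tau-1}),\qquad L=VD,$$
so that $VL^2=\Theta(N)$. The next proof uses a heavy–light split of the kind introduced for triangle detection by Alon et al. (1997).

**Proposition 2 (Band histograms).** Suppose the free atoms of all windows of width $L$ are known. Then the numbers $\sum_{i\in I}\ell_i[f_i=v]$, for all windows, all their intervals $I$ and all $|v|\le L$, can be computed in time $\tilde O(NLD^{\tau-2})$.

*Proof.* The whole pass is known in advance.

*Epochs.* Divide the array into $\tilde O(L)$ blocks of length $VL$. Split the intervals at block boundaries, and call the pieces *requests*. There are $\tilde O(L)$ requests per window, and $\tilde O(N)$ in total.

The *events* of a block are its requests and the updates that start in it. Group them, in time order, into *epochs* of $V$ events, the last possibly shorter. There are $\tilde O(N/V+L)=\tilde O(N/V)$ epochs. It suffices to process each in time $\tilde O(VLD^{\tau-2})$.

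Let $f^\circ$ be the contents of the block at the start of an epoch. For a request $q$, let $o_q$ be the net effect, since that moment, of the updates that start to the left of the block. One run through the pass with a Fenwick tree supplies these data, at a cost of $\tilde O(VL)$ per epoch.

*Strips.* Cut the block into $O(V)$ *strips* of length at most $L$, so that every update start and request endpoint of the epoch is a strip boundary. At the time of request $q$, for $i$ in strip $s$,
$$f_i=f_i^\circ+o_q+G_{qs},\qquad |G_{qs}|\le V.$$
All the $G_{qs}$ can be computed in $O(V^2)=O(VL)$ time.

Define the Laurent polynomial $P_s(z)=\sum_{i\in s}\ell_iz^{f_i^\circ}$. Request $q$ asks for the coefficients of $z^{v-o_q}$, $|v|\le L$, in
$$\sum_{s\subseteq q}z^{G_{qs}}P_s(z).\tag{6}$$

*Buckets.* Put strip $s$ in bucket $j=\lfloor\min_{i\in s}f_i^\circ/L\rfloor$. By (5), the exponents of $P_s$ lie in $[jL,(j+2)L)$. Since $V\le L$, its contribution to (6) has exponents in $[(j-1)L,(j+3)L)$. So each request needs only $O(1)$ buckets, and we attach it to those.

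Let $b_j$ be the number of strips and attached requests in bucket $j$. Then $\sum_jb_j=O(V)$. For every bucket and every attached request, we compute the part of (6) that comes from that bucket.

*Buckets with $b_j>D$.* There are $O(V/D)$ of these. For each, replay the epoch on a balanced binary tree over the bucket's strips, storing subtree sums of the polynomials. An update multiplies a suffix by $z^{\pm1}$, lazily, and a request is a range sum.

This takes $\tilde O(V)$ shifts and additions of polynomials supported on $O(L)$ consecutive exponents. The total over these buckets is $\tilde O(V^2L/D)=\tilde O(VLD^{\tau-2})$.

*Buckets with $1\le b_j\le D$.* Write
$$z^{-jL}P_s(z)=\sum_{r=0}^{2D-1}z^{rV}P_{sr}(z),\qquad\deg P_{sr}<V.$$
Multiply the matrix $\big([s\subseteq q]\,z^{V+G_{qs}}\big)_{q,s}$ by the matrix $(P_{sr})_{s,r}$. Their dimensions are at most $b_j\times b_j$ and $b_j\times2D$, and their entries have degree at most $2V$. This takes $O(D/b_j)$ square products, at a cost of
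$$\tilde O\big(VD\,b_j^{\tau-1}\big)\le\tilde O\big(L\,b_j\,D^{\tau-2}\big).$$
Multiplying entry $(q,r)$ of the product by $z^{jL+(r-1)V}$ and summing over $r$ gives the required polynomial, in $O(L)$ time per request. Summing over $j$ gives $\tilde O(VLD^{\tau-2})$ again. ∎

**Proof of Theorem 4, item 2.** Find the windows of width $L$ by Proposition 1. Compute the band histograms by Proposition 2, and one rank query with $\theta=-L$ per interval by Lemma 7. By (2), prefix sums of these numbers give all slope tables. Finish the windows as in Appendix E.2. The total time is
$$\tilde O\big(NLD^{\tau-2}+N^{3/2}L^{-1/4}+N^{4/3}\big).$$
Since $L=\Theta(D^\tau)$, the first term has exponent
$$1+\frac{2\tau-2}{3\tau-1}=\frac{5\tau-3}{3\tau-1}=\frac32-\frac{3-\tau}{2(3\tau-1)}\ \ge\ \frac75.$$
The second term has exponent $\frac32-\frac{\tau}{4(3\tau-1)}$, which is no larger because $\tau\ge2$. The third is smaller than the first. Taking $\tau$ sufficiently close to $\omega$ completes the proof. ∎
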